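# ASYMPTOTICALLY EXACT CONFIDENCE REGIONS FOR STOCHASTIC CONVEX QUADRATIC PROGRAMS WITH MANY OBJECTIVES

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inference for unconstrained multiobjective stochastic convex quadratic programs with $d$ objectives, $q$ variables, and $n$ i.i.d. observations of each objective. Liu, Hunter, Kong, and Pasupathy obtained uniform central limit theorems (CLTs) and confidence regions for fixed $d$ and $q$ and known covariance. We allow both $d$ and $q$ to grow and the covariance to be unknown. We assume sub-exponential noise, a known bound on the coefficient matrices, and a known lower bound on the Hessians.

Suppose $\log d=o(n^{1/6})$. If $q\log(ed)=o(n)$, the largest error of a jackknife estimator of the Pareto set, over all weights and objectives, obeys a Gaussian approximation. Otherwise, no estimator does so uniformly over our model. In the first case, we construct structure-preserving confidence regions that are uniformly asymptotically exact and have the optimal max-norm diameter, of order $\sqrt{\log(ed)/n}$. The regions use a vanishing randomization, which can be omitted under a variance lower bound and stronger growth conditions. The Gaussian approximation and the optimal regions extend to the weight-indexed efficient set, with $\log(edq)$ in place of $\log(ed)$.

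## 1 Introduction

A multiobjective stochastic convex quadratic program (MOSCQP) has the form

$$\text{minimize}\quad f(x)=(f_1(x),\dots,f_d(x))^\intercal\quad\text{s.t. }x\in\mathbb R^q,\qquad f_k(x)=x^\intercal\mathsf H_kx-2\mathsf V_k^\intercal x+\mathsf C_k, \tag{1}$$

where each $\mathsf H_k$ is positive definite. We collect the coefficients as

$$\mathsf M_k:=\begin{pmatrix}\mathsf H_k&-\mathsf V_k\\-\mathsf V_k^\intercal&\mathsf C_k\end{pmatrix},\qquad\theta^*:=(\mathsf M_1,\dots,\mathsf M_d).$$

The parameter $\theta^*$ is unknown. We observe i.i.d. copies $X_1,\dots,X_n$ of a tuple of random symmetric matrices $X=(M_1(\xi),\dots,M_d(\xi))$ with mean $\theta^*$. The targets are the efficient set $\mathcal E$ of nondominated decisions and the Pareto set $\mathcal P=f(\mathcal E)$.

### 1.1 Least squares regression with many data sources

Suppose source $k$ produces a row of covariates $Q_k$ and a response $R_k$. Fitting one model to all sources leads to $f_k(x)=\mathrm E[(Q_kx-R_k)^2]$, so that $M_k(\xi)=(Q_k,-R_k)^\intercal(Q_k,-R_k)$. When the sources are hospitals, devices, or subpopulations, both $d$ and $q$ can be large. The program then has of order $dq^2$ unknown coefficients, and its Pareto set is indexed by a simplex whose dimension may exceed $n$.

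### 1.2 Questions answered and overview of main results

Liu et al. [14] prove uniform CLTs for the plug-in estimators of $\mathcal E$ and $\mathcal P$ (their Theorem 4). They obtain confidence regions by mapping an ellipsoid for $\theta^*$ to a class of efficient or Pareto sets (their Theorem 5). Both results concern fixed $q\ge d$, and the regions require the covariance of $X$. We ask:

(a) How large can $d$ and $q$ be before a uniform CLT fails?

(b) Can the coverage be asymptotically exact when the covariance is unknown?

(c) How small can the regions be?

Let $\Lambda:=\log(ed)$ when the target is the Pareto set, and $\Lambda:=\log(edq)$ when it is the weight-indexed efficient set. Under Assumption 1 below, the answers are as follows.

For (a), Theorems 1 and 2 give a uniform linearization and a Gaussian approximation of the largest error whenever

$$q\Lambda+\Lambda^6=o(n). \tag{2}$$

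For example, $q\approx n^{0.9}$ and $d\approx\exp(n^{0.09})$ are allowed together. Theorem 4 shows that, for the Pareto set and with $\Lambda^6=o(n)$, the condition $q\Lambda=o(n)$ is necessary for every estimator.

For (b), Theorem 3 gives regions consisting only of solutions of strictly convex quadratic programs. Under (2), their coverage tends to $1-\alpha$ uniformly over the model. The radius is randomized by $o(n^{-1/2})$. No randomization is needed if the limiting variances are bounded below and $q\Lambda^2+\Lambda^{11}=o(n)$.

For (c), the regions have expected max-norm diameter $O(\sqrt{\Lambda/n})$, and Theorem 4 shows that this order is optimal.

The main idea is to expand the efficient and Pareto maps in *words* over the alphabet $\{1,\dots,d\}$. The weights enter only through a probability distribution on the $d^\ell$ words of length $\ell$, and the coefficients decay geometrically in $\ell$. A supremum over the simplex therefore costs a factor $\sqrt{\log d}$, where a direct covering of the simplex would cost $\sqrt d$.

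### 1.3 Related literature

The closest work is [14], from which we take the parameterization, the derivative formulas, and the use of a matrix geometric series. Hunter and Pasupathy [8] prove CLTs for strictly convex problems of fixed size, and Vogel [21] gives conservative nonasymptotic regions.

Two features of the regions in [14] motivate ours. Let $D=d(q+1)(q+2)/2$ be the number of distinct coefficients.

First, the regions are conservative, although Theorem 5 of the March 2024 version of [14] states that the limiting coverage equals $1-\alpha$. The set $\mathcal E$ does not depend on $\mathsf C_1,\dots,\mathsf C_d$. Hence it is covered whenever the projection of the ellipsoid covers the other $D-d$ coefficients. That event has limiting probability $P\{\chi^2_{D-d}\le\chi^2_{D,1-\alpha}\}>1-\alpha$, which is about $0.979$ for the nominal $0.95$ example in [14].

Second, the regions grow polynomially in $d$ and $q$. If the covariance matrix of the distinct coefficients has eigenvalues bounded below, the ellipsoid contains a shift of $\mathsf C_1$ of order $\sqrt{D/n}$. Such a shift translates the Pareto set, so the region has diameter at least of order $q\sqrt{d/n}$.

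Bias reduction for a *single* high-dimensional functional is well developed. Available tools include higher-order influence functions [12, 13], Taylor expansions with sample splitting [10], and the jackknife [11]. Chang and Kuchibhotla [2] obtain asymptotic normality of a regression contrast when $q\log^2(en)=o(n)$, under fourth moments. Our estimator is a generalized jackknife [20] in this tradition. Our contribution is inference that is simultaneous over all weights, with sharp dependence on the number of objectives. Other borrowed techniques are credited where they are used.

### 1.4 Remarks on standing assumptions

**Assumption 1.** There are known constants $0<\lambda\le K$, independent of $n,d,q$, such that for every $k$:

1. $\mathsf H_k\succeq\lambda\mathbb I_q$ and $\|\mathsf M_k\|\le K$, in the spectral norm;
2. $\|u^\intercal(M_k(\xi)-\mathsf M_k)u\|_{L^r}\le Kr$ for all unit vectors $u\in\mathbb R^{q+1}$ and all $r\ge1$.

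**Tails.** Part 2 is stronger than the second moment condition needed in [14]. In Subsection 1.1, it holds when the vectors $(Q_k,R_k)$ are uniformly sub-Gaussian. No linear model is assumed.

**Dependence and dimensionality.** The objectives may be arbitrarily dependent, the covariance of $X$ may be singular, and $d$ may exceed $q$.

**Sample sizes.** Our $n$ counts observations per objective. If objective $k$ has $a_kn$ observations for an integer $a_k$, averaging those whose indices agree modulo $n$ gives the present setting.

### 1.5 Notation and useful results

The symbols $C,c>0$ denote constants that depend only on $\lambda$ and $K$, and $|\cdot|$ is the Euclidean norm. Let $\Theta$ be the space of $d$-tuples of real symmetric $(q+1)\times(q+1)$ matrices, normed by the largest spectral norm. Let $\Theta_{\mathbb C}$ be its complex symmetric analogue. Let $\Theta^>\subset\Theta$ contain the parameters of strictly convex programs.

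Let $G$ be a centered Gaussian element of $\Theta$ with the covariance of $X$. We write $W_1(Y,Y')$ for the supremum of $|\mathrm Eh(Y)-\mathrm Eh(Y')|$ over 1-Lipschitz $h\colon\mathbb R\to\mathbb R$.

We use three standard inequalities. First, for $r'\ge r$,

$$\Big\|\max_{j\le J}|Y_j|\Big\|_{L^r}\le J^{1/r'}\max_j\|Y_j\|_{L^{r'}}. \tag{3}$$

Second, by Bernstein's inequality [1, Chapter 2], if $Y_1,\dots,Y_n$ are independent and centered with $\|Y_j\|_{L^r}\le r$ for all $r\ge1$, then their average has $L^r$ norm at most $C(\sqrt{r/n}+r/n)$. Third, the empirical distribution function of $N$ i.i.d. variables is uniformly within $a$ of the true one with probability at least $1-2e^{-2Na^2}$ [15].

**Lemma 1** (moment bounds). *Let $Z=n^{-1}\sum_ja_j(X_j-\theta^*)$ with deterministic complex $|a_j|\le1$. Let $L$ be a linear functional on $\Theta_{\mathbb C}$ with $|L(\delta)|\le\|\delta\|$. For $r\ge1$:*

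1. *$\|L(X-\theta^*)\|_{L^r}\le Cr$, $\ \|L(G)\|_{L^r}\le C\sqrt r$, and $\|L(Z)\|_{L^r}\le C(\sqrt{r/n}+r/n)$.*
2. *If $q+\Lambda+r\le n$, then $\big\|\,\|Z\|\,\big\|_{L^r}\le C\sqrt{(q+\Lambda+r)/n}$.*

*Proof.* The spectral and nuclear norms are dual. Hence, on $\Theta$, the real and imaginary parts of $L$ are convex combinations of the functionals $\delta\mapsto\pm u^\intercal\delta_ku$ with $|u|=1$. The first bound follows from Assumption 1. It bounds the variance of $L(G)$, which gives the second. Bernstein's inequality gives the third.

For Part 2, treat the real and imaginary parts of $Z$ separately. The norm of a real symmetric matrix $A$ is at most $2\max_u|u^\intercal Au|$, where $u$ ranges over a $1/4$-net of the sphere with at most $9^{q+1}$ points. Apply Part 1 and (3) with $J=d\,9^{q+1}$ and $r'=q+\Lambda+r$. □

## 2 Estimators for the efficient and Pareto sets

We first expand the efficient and Pareto maps in words. We then jackknife a truncation of the expansion.

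### 2.1 Parameterization and expansion in words

Let $\mathcal S:=\{s\in\mathbb R^d:s_k\ge0,\ \sum_ks_k=1\}$. For a parameter $\theta$ with blocks $(h_k,v_k,c_k)$, put $h_s:=\sum_ks_kh_k$ and $v_s:=\sum_ks_kv_k$. The efficient and Pareto maps are

$$z_s(\theta):=h_s^{-1}v_s,\qquad g_{s,k}(\theta):=z_s(\theta)^\intercal h_kz_s(\theta)-2v_k^\intercal z_s(\theta)+c_k. \tag{4}$$

For $\theta\in\Theta^>$, the efficient and Pareto sets are $\mathcal E(\theta)=\{z_s(\theta):s\in\mathcal S\}$ and $\mathcal P(\theta)=\{g_s(\theta):s\in\mathcal S\}$ [7, 14].

Throughout, $\psi$ denotes either $z$, with $p:=q$ coordinates, or $g$, with $p:=d$ coordinates. The value of $\Lambda$ is chosen accordingly, so $\max\{p,d\}\le e^\Lambda$. We view $\psi$ as a field on $\mathcal S$, with norm $\|\psi\|_\infty:=\sup_s\max_i|\psi_{s,i}|$. A prime denotes the derivative in $\theta$ at $\theta^*$, unless another point is indicated. Explicit formulas for $z'$ and $g'$ appear in [14, Lemma 3]. The relevant Gaussian field is

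$$\mathbb G:=\psi'[G].$$

Define the $t$th gradient descent iterate

$$z_s^t(\theta):=K^{-1}\sum_{j=0}^{t-1}(\mathbb I_q-h_s/K)^jv_s,$$

and define $g^t$ by replacing $z$ with $z^t$ in (4). Put $\psi^\infty:=\psi$.

A *word* is a sequence $w=(w_1,\dots,w_\ell)\in\{1,\dots,d\}^\ell$. Its length is $|w|=\ell\ge0$, and we write $s^w:=s_{w_1}\cdots s_{w_\ell}$. For each $\ell$, the numbers $s^w$ with $|w|=\ell$ form a probability distribution. Finally, let $\rho:=1-\lambda/(2K)$ and $\mathcal B:=\{\theta\in\Theta_{\mathbb C}:\|\theta-\theta^*\|\le\lambda/2\}$.

**Lemma 2** (expansion in words). *For $t\in\{1,2,\dots,\infty\}$, there are polynomials $\phi^t_{i,w}$ on $\Theta_{\mathbb C}$, not depending on $s$, such that*

$$\psi^t_{s,i}(\theta)=\sum_ws^w\phi^t_{i,w}(\theta),\qquad s\in\mathcal S,\ \theta\in\mathcal B.$$

*With $b_\ell:=C(\ell+1)\rho^\ell$, they satisfy*

$$\sup_{\mathcal B}|\phi^t_{i,w}|\le b_{|w|},\qquad|(\phi^t_{i,w})'[\delta]|\le b_{|w|}\|\delta\|.$$

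*Further, $\phi^t_{i,w}=\phi^\infty_{i,w}$ if $|w|\le t$. For finite $t$, the expansion holds on all of $\Theta_{\mathbb C}$, and the polynomials have degree at most $2t+1$ and vanish if $|w|>2t$.*

*Proof.* Let $A_k:=\mathbb I_q-h_k/K$, so that $\mathbb I_q-h_s/K=\sum_ks_kA_k$. For $|w|=\ell\ge1$, put

$$x_w:=K^{-1}A_{w_1}\cdots A_{w_{\ell-1}}v_{w_\ell}.$$

Then $z^t_s=\sum_{1\le|w|\le t}s^wx_w$. On $\mathcal B$, we have $\|A_k\|\le\rho$ and $|v_k|\le2K$, so $|x_w|\le4\rho^\ell$. The series for $t=\infty$ therefore converges uniformly on $\mathcal B$ to $z_s$. For $\psi=z$, take the coordinates of $x_w$ when $1\le|w|\le t$, and zero otherwise.

For $\psi=g$, take $\phi^t_{k,\emptyset}:=c_k$. For nonempty $w$, take

$$\phi^t_{k,w}:=\sum_{\substack{w=w'w''\\1\le|w'|,|w''|\le t}}x_{w'}^\intercal h_kx_{w''}-2v_k^\intercal x_w\,\mathbf 1\{|w|\le t\}.$$

There are at most $|w|$ terms, each bounded by $C\rho^{|w|}$ on $\mathcal B$. In both cases, the derivative bound follows from Cauchy's estimate after enlarging $C$. □

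By uniform convergence, the expansion can be differentiated term by term. There are at most $e^{(\ell+1)\Lambda}$ pairs $(i,w)$ with $|w|=\ell$. Thus (3) gives, for any random variables $Y_{i,w}$ and $r_\ell:=r+(\ell+1)\Lambda$,

$$\Big\|\sup_{s,i}\Big|\sum_ws^wY_{i,w}\Big|\Big\|_{L^r}\le\sum_\ell\Big\|\max_{i,|w|=\ell}|Y_{i,w}|\Big\|_{L^r}\le e\sum_\ell\max_{i,|w|=\ell}\|Y_{i,w}\|_{L^{r_\ell}}. \tag{5}$$

Let $\bar\theta$ be the sample mean. If $\Lambda\le n$, then Lemmas 1 and 2 and (5) yield

$$\mathrm E\|\psi'[\bar\theta-\theta^*]\|_\infty\le C\sqrt{\Lambda/n},\qquad\mathrm E\|\mathbb G\|_\infty\le C\sqrt\Lambda, \tag{6}$$

and, for all $r\ge1$,

$$\big\|\,\|\psi'[X-\theta^*]\|_\infty\big\|_{L^r}+\big\|\,\|\mathbb G\|_\infty\big\|_{L^r}\le Cr\Lambda. \tag{7}$$

### 2.2 Jackknife estimators

Set $t:=\lceil4(K/\lambda)\log n\rceil$ and $m:=2t+1$. If $m$ does not divide the sample size, discard fewer than $m$ observations, keep $t$, and let $n$ be the number retained. The proofs use only that $4(K/\lambda)\log n\le t\le C\log n$.

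Split the sample into $m$ equal blocks. For nonempty $A\subset\{1,\dots,m\}$, let $\bar\theta_A$ be the mean of the observations in the blocks belonging to $A$. For a polynomial $\phi$ of degree at most $m$, define

$$\mathsf J\phi:=\frac1{m!}\sum_{A\ne\emptyset}(-1)^{m-|A|}\,|A|^m\,\phi(\bar\theta_A). \tag{8}$$

Our estimator is

$$\hat\psi_{s,i}:=\mathsf J\psi^t_{s,i}.$$

It inverts no sample Hessian. At a given weight, it requires $2^m=n^{O(K/\lambda)}$ runs of gradient descent.

## 3 Central limit theorems

We proceed in three steps. We bound the jackknife remainder for one polynomial, sum this bound over words, and compare the resulting linear field with $\mathbb G$.

### 3.1 The jackknife of one polynomial

The next proof combines polarization, decoupling by a random subset [6], and the Riesz product device of harmonic analysis [19].

**Lemma 3.** *Let $\phi$ be a polynomial of degree at most $m$ with $|\phi|\le1$ on $\mathcal B$. If $r\ge1$ and $q+\Lambda+rm\le cn$, then*

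$$\big\|\mathsf J\phi-\phi(\theta^*)-\phi'[\bar\theta-\theta^*]\big\|_{L^r}\le\frac{C\sqrt{r(q+\Lambda+r)}}{n}.$$

*Proof.* Write $\phi(\theta^*+\delta)=\sum_{j=0}^m\phi_j(\delta)$, where $\phi_j$ is homogeneous of degree $j$ and has symmetric multilinear form $\tilde\phi_j$. Cauchy's estimate gives $|\phi_j(\delta)|\le(2\|\delta\|/\lambda)^j$. Applying it again to $\zeta\mapsto\phi_j(\delta+\zeta\delta')$ on the circle $|\zeta|=\|\delta\|/(j\|\delta'\|)$ gives

$$|\phi_j'(\delta)[\delta']|\le ej(2/\lambda)^j\|\delta\|^{j-1}\|\delta'\|. \tag{9}$$

Let $\Delta_b:=(\bar\theta_{\{b\}}-\theta^*)/m$, so that $\sum_b\Delta_b=\bar\theta-\theta^*$. The quantity $|A|^m\phi_j(\bar\theta_A-\theta^*)$ is the value, at the indicator vector of $A$, of the polynomial

$$y\mapsto m^j\Big(\sum_by_b\Big)^{m-j}\phi_j\Big(\sum_by_b\Delta_b\Big).$$

This polynomial is homogeneous of degree $m$ in $m$ variables, so the alternating sum in (8) extracts its coefficient of $y_1\cdots y_m$. Hence

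$$\mathsf J\phi=\sum_{j=0}^m\gamma_jB_j,\qquad\gamma_j:=\frac{m^j(m-j)!}{m!},\qquad B_j:=\sum_{b_1,\dots,b_j\text{ distinct}}\tilde\phi_j(\Delta_{b_1},\dots,\Delta_{b_j}).$$

The terms $j=0$ and $j=1$ are $\phi(\theta^*)$ and $\phi'[\bar\theta-\theta^*]$. Also, $\gamma_j\le(m^m/m!)^{j/m}\le e^j$.

Now fix $j\ge2$. Let $I$ be a uniformly random subset of $\{1,\dots,m\}$. Let $\zeta_b=e^{\mathrm i\omega_b}$, where the $\omega_b$ are i.i.d. with density $(1+\cos\omega)/(2\pi)$ on $[0,2\pi)$. Take $I$, $\zeta$, and the data to be independent. Then $\mathrm E\zeta_b=1/2$, and $\mathrm E\zeta_b^a=0$ for integers $a\ge2$. Put

$$Z_1:=\sum_{b\in I}\Delta_b,\qquad Z_2:=\sum_{b\notin I}\zeta_b\Delta_b.$$

Expand $\phi_j'(Z_2)[Z_1]=j\tilde\phi_j(Z_1,Z_2,\dots,Z_2)$ and average over $(I,\zeta)$. Terms with a repeated block vanish, and every other term receives the factor $2^{-j}2^{-(j-1)}$. Therefore

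$$B_j=\frac{2^{2j-1}}{j}\,\mathrm E_{I,\zeta}\big[\phi_j'(Z_2)[Z_1]\big].$$

Given $(I,\zeta)$, the variables $Z_1$ and $Z_2$ are independent, and both have the form in Lemma 1. Condition on $Z_2$ and apply (9) and Part 1 of that lemma to $Z_1$. Then apply Part 2 to $Z_2$, with exponent $r(j-1)$. By Minkowski's inequality, there is a constant $C_1$, depending only on $\lambda$ and $K$, such that

$$\|\gamma_jB_j\|_{L^r}\le C\sqrt{\frac rn}\left(C_1\sqrt{\frac{q+\Lambda+rj}{n}}\right)^{j-1}.$$

For small $c$, the expression in parentheses is at most $1/2$ for all $j\le m$. The right side is then at most $C2^{-j}\sqrt j\,\sqrt{r(q+\Lambda+r)}/n$. Sum over $j\ge2$. □

### 3.2 Uniform linearization of the estimated sets

**Theorem 1** (uniform linearization). *Let Assumption 1 hold, and suppose $q+\Lambda\log^2n\le cn$. Then*

$$\mathrm E\big\|\hat\psi-\psi(\theta^*)-\psi'[\bar\theta-\theta^*]\big\|_\infty\le\frac{C\sqrt{\Lambda(q+\Lambda)}}{n}.$$

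*In particular, $\mathrm E\|\hat\psi-\psi(\theta^*)\|_\infty\le C\sqrt{\Lambda/n}$.*

*Proof.* Since $\mathsf J$ is linear, Lemma 2 gives

$$\hat\psi_{s,i}-\psi^t_{s,i}(\theta^*)-(\psi^t_{s,i})'[\bar\theta-\theta^*]=\sum_{|w|\le2t}s^wY_{i,w},$$

where $Y_{i,w}$ is the remainder in Lemma 3 for the polynomial $\phi^t_{i,w}$. Apply (5) with $r=1$. For $\ell\le2t$, we have $r_\ell\le2m\Lambda$, so the hypothesis of Lemma 3 holds with exponent $r_\ell$. The expected supremum is thus at most

$$\frac Cn\sum_\ell b_\ell\sqrt{r_\ell(q+\Lambda+r_\ell)}\le\frac Cn\sqrt{\Lambda(q+\Lambda)}\sum_\ell(\ell+1)b_\ell,$$

and the last sum is bounded by a constant.

It remains to replace $\psi^t$ with $\psi$. Their expansions differ only in words longer than $t$. By Lemma 1 and (5), the replacement changes the value and the linear term by at most

$$C\sum_{\ell>t}(\ell+1)b_\ell\le Ct^2\rho^t\le C/n$$

in expected norm, because $\rho^t\le n^{-2}$. The last assertion follows from (6). □

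**Remark 1.** For a fixed program, Theorem 1 and the multivariate CLT show that $\sqrt n(\hat\psi-\psi(\theta^*))$ converges weakly to $\mathbb G$ as a continuous field. This is the limit in [14, Theorem 4], so the jackknife loses no first-order efficiency.

### 3.3 Uniform CLT for the largest error

We discretize the simplex by the sampling argument used in polynomial optimization [5, 17]. For an integer $\kappa\ge1$, let $\mathcal S_\kappa:=\{s\in\mathcal S:\kappa s\in\mathbb Z^d\}$. This set has at most $d^\kappa$ points.

**Lemma 4** (discretization). *Let $F(s)=\sum_ws^wy_w$ and $a_\ell:=\max_{|w|=\ell}|y_w|$, with $\sum_\ell\ell^2a_\ell<\infty$. Then*

$$\sup_{\mathcal S}|F|\le\max_{\mathcal S_\kappa}|F|+\kappa^{-1}\sum_\ell\ell^2a_\ell.$$

*Proof.* Fix $s$, draw $\kappa$ letters independently from $s$, and let $\hat s\in\mathcal S_\kappa$ be their empirical distribution. The degree-$\ell$ part of $F(\hat s)$ is the average of $y_w$ over the words formed by choosing $\ell$ of the $\kappa$ draws with replacement. If no draw is chosen twice, the expectation of $y_w$ is the degree-$\ell$ part of $F(s)$. A repetition has probability at most $\ell^2/(2\kappa)$. Hence $|\mathrm EF(\hat s)-F(s)|\le\kappa^{-1}\sum_\ell\ell^2a_\ell$. □

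Define

$$\varepsilon(n):=\sqrt{q\Lambda/n}+(\Lambda^6/n)^{1/10}.$$

This quantity tends to zero exactly when (2) holds.

**Theorem 2** (uniform CLT). *Let Assumption 1 hold, and suppose $\varepsilon(n)\le c$. Then*

$$W_1\big(\sqrt n\,\|\hat\psi-\psi(\theta^*)\|_\infty,\ \|\mathbb G\|_\infty\big)\le C\varepsilon(n).$$

*The same bound holds with first argument $\sqrt{n/2}\,\|\hat\psi-\tilde\psi\|_\infty$, where $\tilde\psi$ is an independent copy of $\hat\psi$.*

*Proof.* For small $c$, the hypothesis of Theorem 1 holds. At a cost of $C\varepsilon(n)$, we may therefore replace the scaled error by $n^{-1/2}\sum_jY_j$, where $Y_j:=\psi'[X_j-\theta^*]$. For the second assertion, $Y_j$ is replaced by the difference of two independent copies divided by $\sqrt2$. This has the same covariance and, up to constants, the same moment bounds, so one argument covers both assertions.

*Discretization.* Apply Lemma 4 to each coordinate of $n^{-1/2}\sum_jY_j$ and of $\mathbb G$. The estimates giving (6) remain valid with an extra factor $\ell^2$ in the sum over lengths. Restricting either supremum to $\mathcal S_\kappa$ thus changes it by at most $C\sqrt\Lambda/\kappa$ in $L^1$. Each restricted supremum is the largest coordinate of a vector indexed by $\mathcal J:=\mathcal S_\kappa\times\{1,\dots,p\}\times\{-1,1\}$, and $\log|\mathcal J|\le3\kappa\Lambda$.

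*Smoothing.* We use the smooth-maximum form of Lindeberg's method [3, 4]. For $\beta>0$, let

$$F_\beta(x):=\beta^{-1}\log\sum_{a\in\mathcal J}e^{\beta x_a},\qquad\pi_a(x):=\frac{e^{\beta x_a}}{\sum_{a'}e^{\beta x_{a'}}}.$$

Then $|F_\beta(x)-\max_ax_a|\le3\kappa\Lambda/\beta$. Given a 1-Lipschitz $h$, convolution provides $h_\beta$ within $C/\beta$ of $h$, whose $j$th derivative is bounded by $C\beta^{j-1}$ for $j=1,2,3$.

The first three derivatives of $F_\beta$ in a direction $y$ are the mean of $y$ under $\pi$, its variance times $\beta$, and its third central moment times $\beta^2$. Also, $\pi_a(x+uy)\le e^{2\beta\|y\|_\infty}\pi_a(x)$ for $u\in[0,1]$. The chain rule and Hölder's inequality give

$$\Big|\frac{\mathrm d^3}{\mathrm du^3}h_\beta\big(F_\beta(x+uy)\big)\Big|\le C\beta^2e^{2\beta\|y\|_\infty}\sum_a\pi_a(x)|y_a|^3. \tag{10}$$

*Replacement.* Replace the $Y_j$, one at a time, by independent copies of $\mathbb G$. At each step, $x$ is the sum of the other $n-1$ scaled terms and is independent of the increment $y$. The Taylor terms of orders one and two have equal expectations for the two choices of $y$.

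By Lemmas 1 and 2, $\|y_a\|_{L^6}\le C/\sqrt n$. By (7), $\mathrm Ee^{4\beta\|y\|_\infty}\le C$ provided $\beta\Lambda/\sqrt n$ is below a small constant. The Cauchy–Schwarz inequality then bounds the expectation of the right side of (10) by $C\beta^2n^{-3/2}$.

Altogether, the $W_1$ distance between the linearized supremum and $\|\mathbb G\|_\infty$ is at most

$$C\left(\frac{\sqrt\Lambda}{\kappa}+\frac{\kappa\Lambda}{\beta}+\frac{\beta^2}{\sqrt n}\right).$$

Put $\epsilon:=(\Lambda^6/n)^{1/10}$, $\kappa:=\lceil\sqrt\Lambda/\epsilon\rceil$, and $\beta:=\Lambda^{3/2}/\epsilon^2$. Each of the three terms is at most $2\epsilon$. Finally, $\beta\Lambda/\sqrt n=\epsilon^3/\sqrt\Lambda$ is small, as required. □

## 4 Simultaneous confidence regions

We calibrate a radius from disjoint subsamples, as in subsampling [18]. We then retain every strictly convex program whose solution lies within that radius of the estimator.

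### 4.1 Calibration with unknown covariance

There are two versions of the procedure:

- *Randomized:* set $\bar\varepsilon:=\varepsilon(n)$ and $\eta:=\bar\varepsilon^{1/4}$.
- *Nonrandomized:* set $\bar\varepsilon:=\sqrt\Lambda\,\varepsilon(n)$ and $\eta:=0$.

Let $N:=\lceil1/\bar\varepsilon\rceil$. Form $2N$ disjoint groups of $\lfloor n/(2N)\rfloor$ observations. Compute the estimator of Subsection 2.2 on each group, obtaining $\hat\psi^{(1)},\dots,\hat\psi^{(2N)}$, and let $\nu$ be the number of observations each one retains. Put

$$T_j:=\sqrt{\nu/2}\,\big\|\hat\psi^{(2j-1)}-\hat\psi^{(2j)}\big\|_\infty,\qquad j=1,\dots,N.$$

Let $U_0,\dots,U_N$ be i.i.d. uniform on $(0,1)$ and independent of the data. Given $\alpha\in(0,1)$, let $\hat\tau$ be the $\lceil(1-\alpha)N\rceil$th smallest of the numbers $T_j+\eta U_j$, $j=1,\dots,N$. The radius is

$$\hat r_\psi:=(\hat\tau-\eta U_0)/\sqrt n.$$

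The nonrandomized version relies on the following bound, which we prove by Nazarov's argument [16].

**Lemma 5** (anti-concentration). *If $\operatorname{Var}(\mathbb G_{s,i})\ge\sigma^2>0$ for all $s$ and $i$, then the distribution function of $\|\mathbb G\|_\infty$ is Lipschitz with constant $C\sqrt\Lambda/\sigma^2$.*

*Proof.* First restrict $s$ to a finite set. The supremum is then $Y=\max_a\langle u_a,\Gamma\rangle$, where $\Gamma$ is a standard normal vector and the $u_a$ form a symmetric set of distinct vectors with $|u_a|\ge\sigma$.

For $y>0$, consider the polyhedron $\{x:\max_a\langle u_a,x\rangle\le y\}$. Let $\mu_a$ be the Gaussian surface measure of its face with normal $u_a$. By the coarea formula, the density of $Y$ at $y$ is $\sum_a\mu_a/|u_a|$.

The outward normal half-cylinders over the relative interiors of the facets are disjoint and lie outside the polyhedron. The $a$th has Gaussian measure

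$$\mu_a\int_0^\infty e^{-vy/|u_a|-v^2/2}\,\mathrm dv\ge\frac{\mu_a}{1+y/\sigma}.$$

Hence the density is at most

$$\sigma^{-1}(1+y/\sigma)P\{Y>y\}\le\sigma^{-1}(1+\mathrm EY/\sigma).$$

Use (6) and $\sigma\le C$, and let the finite sets increase to a dense subset of $\mathcal S$. □

### 4.2 Confidence regions in the decision and objective spaces

Define

$$\mathcal X_{n,1-\alpha}:=\{z(\theta):\theta\in\Theta^>,\ \|z(\theta)-\hat z\|_\infty\le\hat r_z\},$$

$$\mathcal Y_{n,1-\alpha}:=\{\mathcal P(\theta):\theta\in\Theta^>,\ \|g(\theta)-\hat g\|_\infty\le\hat r_g\}.$$

The first region is a class of weight-indexed efficient sets, and we measure its diameter in $\|\cdot\|_\infty$. The second is a class of Pareto sets, and we measure its diameter in the Hausdorff distance induced by the max norm. An empty region has diameter zero. Let $\mathrm{cov}_n$ denote $P\{z(\theta^*)\in\mathcal X_{n,1-\alpha}\}$ when $\psi=z$, and $P\{\mathcal P\in\mathcal Y_{n,1-\alpha}\}$ when $\psi=g$.

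**Theorem 3** (exact regions). *Let Assumption 1 hold, and suppose $\bar\varepsilon\le c$.*

1. *For the randomized version, $|\mathrm{cov}_n-(1-\alpha)|\le C\bar\varepsilon^{1/4}$.*
2. *For the nonrandomized version, if $\operatorname{Var}(\mathbb G_{s,i})\ge\sigma^2>0$ for all $s$ and $i$, then $|\mathrm{cov}_n-(1-\alpha)|\le C\bar\varepsilon^{1/4}/\sigma$.*
3. *For either version, the expected diameter of the region is at most $C\alpha^{-1}\sqrt{\Lambda/n}$.*

*Proof.* We first identify the coverage event. For $\theta\in\Theta^>$, the weighted sum of the objectives has a unique minimizer. Thus $g_s(\theta)$ is the unique minimizer of $s^\intercal y$ over $y\in\mathcal P(\theta)$, and the set $\mathcal P(\theta)$ determines the field $g(\theta)$. For both targets, coverage is therefore equivalent to

$$T_0+\eta U_0\le\hat\tau,\qquad T_0:=\sqrt n\,\|\hat\psi-\psi(\theta^*)\|_\infty.$$

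Since $N\le2n^{1/10}$, we have $\nu\ge n/(8N)$ for small $c$. Hence $\varepsilon(\nu)\le C\sqrt N\,\varepsilon(n)\le C\bar\varepsilon^{1/2}$. By Theorem 2,

$$W_1(T_j,\|\mathbb G\|_\infty)\le C\varepsilon(\nu),\qquad j=0,\dots,N. \tag{11}$$

Let $F$ be the distribution function of $\|\mathbb G\|_\infty+\eta U_0$, with the two summands independent. We claim that $F$ is continuous and that the distribution function of each $T_j+\eta U_j$ is uniformly within $a_0$ of $F$. Here $a_0:=C\bar\varepsilon^{1/4}$ in Part 1, and $a_0:=C\bar\varepsilon^{1/4}/\sigma$ in Part 2.

In Part 1, the map $x\mapsto P\{x+\eta U_0\le y\}$ is $\eta^{-1}$-Lipschitz, so (11) gives the claim. In Part 2, approximate an indicator by a linear ramp of width $v$. By Lemma 5 and (11), the distance is at most

$$C\varepsilon(\nu)/v+Cv\sqrt\Lambda/\sigma^2.$$

Optimize $v$ and use $\sqrt\Lambda\,\varepsilon(\nu)\le C\bar\varepsilon^{1/2}$ to obtain the claim.

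Put $a:=a_0+N^{-1/3}$. The variables $T_j+\eta U_j$, $j\ge1$, are i.i.d. With probability at least $1-2\exp(-2N^{1/3})$, their empirical distribution function is uniformly within $a$ of $F$. On this event, continuity of $F$ gives $|F(\hat\tau)-(1-\alpha)|\le a$. Consequently, on this event,

$$F(T_0+\eta U_0)<1-\alpha-a\ \Longrightarrow\ \text{coverage}\ \Longrightarrow\ F(T_0+\eta U_0)\le1-\alpha+a.$$

The two outer events have probabilities within $a+a_0$ of $1-\alpha$. Since $N^{-1/3}\le\bar\varepsilon^{1/3}$ and $\sigma\le C$, Parts 1 and 2 follow. This argument does not require $T_0$ and $\hat\tau$ to be independent.

For Part 3, the diameter is at most $2\hat\tau/\sqrt n$. At least $\alpha N$ of the numbers $T_j+\eta U_j$ are at least $\hat\tau$. Thus $\mathrm E\hat\tau\le\alpha^{-1}(\mathrm ET_1+1)\le C\alpha^{-1}\sqrt\Lambda$, by (6) and (11). □

**Remark 2.** For the Pareto set, exactness concerns the set itself. For the efficient set, it concerns the field $s\mapsto z_s(\theta^*)$. Forgetting the weights gives a region for $\mathcal E$ with at least the same coverage, but we do not claim that this region is exact.

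**Remark 3.** Suppose the covariance matrix of the distinct coefficients has eigenvalues at least $\sigma_0^2$. Since $g_{s,k}$ has derivative one with respect to $\mathsf C_k$, Part 2 applies to the Pareto set with $\sigma=\sigma_0$, for every $d$. For the efficient set, differentiating with respect to the $\mathsf V_k$ shows that it applies with $\sigma=\sigma_0/(K\sqrt d)$.

## 5 An example showing sharpness

Consider the observed objectives

$$f_k(x,\xi)=|x|^2-2Z_k^\intercal x+Z_{0k},\qquad Z_k\sim\mathcal N(\mu_k,\mathbb I_q),\quad Z_{0k}\sim\mathcal N(c_k,\varsigma^2), \tag{12}$$

where all the noise variables are independent and $\varsigma\in\{0,1\}$. If $|\mu_k|\le1$ and $|c_k|\le1$ for all $k$, then Assumption 1 holds with $\lambda=1$ and $K=2$. Here $z_s=\sum_ks_k\mu_k$ and $g_{s,k}=|z_s|^2-2\mu_k^\intercal z_s+c_k$.

The plug-in estimator of $\min_xf_k(x)=c_k-|\mu_k|^2$ has bias $-q/n$, so it cannot satisfy Theorem 2 unless $q=o(\sqrt n)$. The next theorem applies to all procedures. Its second part uses the mixture method of Ingster [9].

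**Theorem 4** (lower bounds). *Let $\mathcal F_n$ be the class of laws satisfying Assumption 1 with fixed $\lambda\le1$ and $K\ge2$.*

1. *Suppose $q+\Lambda=o(n)$. Consider regions for the Pareto set, or for the weight-indexed efficient set, with coverage at least $1-\alpha-o(1)$ uniformly over $\mathcal F_n$. For large $n$, the supremum over $\mathcal F_n$ of their expected diameter is at least $c_\alpha\sqrt{\Lambda/n}$, where $c_\alpha>0$ depends only on $\alpha$.*
2. *Let $\psi=g$. Suppose $\Lambda=o(\sqrt n)$ and $q\Lambda/n\not\to0$. Then no sequence of estimators $\tilde g$ satisfies either of the following uniformly over $\mathcal F_n$:*

$$\sqrt n\,\big\|\tilde g-g(\theta^*)-g'[\bar\theta-\theta^*]\big\|_\infty\xrightarrow{\mathrm p}0,\qquad W_1\big(\sqrt n\,\|\tilde g-g(\theta^*)\|_\infty,\|\mathbb G\|_\infty\big)\to0.$$

*Proof.* For Part 1, take $\varsigma=1$. For the Pareto set, let all $\mu_k=0$, so that $\mathcal P=\{\vartheta\}$ with $\vartheta:=(c_1,\dots,c_d)$. For the efficient set, let all $c_k=0$ and put $\vartheta:=(\mu_1,\dots,\mu_d)$. This vector lists the values of $z$ at the vertices of $\mathcal S$. In both cases, $\vartheta$ is a Gaussian location parameter of dimension $J$, where $\log(eJ)=\Lambda$.

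Give $\vartheta$ the prior $\mathcal N(0,\mathbb I_J/n)$. Since $q+\Lambda=o(n)$, the resulting law belongs to $\mathcal F_n$ with probability tending to one. The posterior is normal with covariance $\mathbb I_J/(2n)$.

If a region has diameter at most $a\sqrt{\Lambda/n}$, the values of $\vartheta$ that it covers lie in a cube of that half-width. Such a cube has posterior probability at most

$$P\big\{|\mathcal N(0,1)|\le a\sqrt{2\log(eJ)}\big\}^J.$$

For $a\le1/2$, this tends to zero as $J\to\infty$. For each fixed $J$, it tends to zero as $a\to0$. We can therefore choose $a>0$ so that it is at most $(1-\alpha)/2$ for all $J$. Under the prior, the diameter then exceeds $a\sqrt{\Lambda/n}$ with probability at least $(1-\alpha)/2-o(1)$. This proves Part 1.

For Part 2, pass to a subsequence on which $q\Lambda\ge a^2n$ for some fixed $a\in(0,1]$. Take $\varsigma=0$ and all $c_k=0$. Under $P_0$, let all $\mu_k=0$. Under the mixture $P_1$, choose one objective uniformly at random and give it a mean $\mu$ uniform on $\{-v,v\}^q$, where $qv^2=a/\sqrt n$. The other means remain zero.

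Under $P_0$, both $g(\theta^*)$ and $\mathbb G$ vanish. Under each component of $P_1$, we have $\|g(\theta^*)\|_\infty\ge|\mu|^2=a/\sqrt n$. Moreover, writing $\Gamma_k$ for the independent standard normal perturbations of the $\mu_k$,

$$\mathbb G_{s,k}=-2\Gamma_k^\intercal z_s+2(z_s-\mu_k)^\intercal\sum_js_j\Gamma_j.$$

Both $z_s$ and $z_s-\mu_k$ are multiples of $\mu$ by numbers in $[-1,1]$. Hence

$$\mathrm E\|\mathbb G\|_\infty\le4\,\mathrm E\max_k|\Gamma_k^\intercal\mu|\le C|\mu|\sqrt\Lambda\to0.$$

The field $\sqrt n\,g'[\bar\theta-\theta^*]$ has the same law as $\mathbb G$. Either property in Part 2 would thus imply that $\sqrt n\,\|\tilde g-g(\theta^*)\|_\infty\to0$ in probability, uniformly over these laws. The event $A_n:=\{\|\tilde g\|_\infty\ge a/(2\sqrt n)\}$ would then satisfy $P_0(A_n)\to0$ and $P_1(A_n)\to1$.

However, the likelihood ratio of the $n$ observations satisfies

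$$\mathrm E_0\Big[\Big(\frac{\mathrm dP_1}{\mathrm dP_0}\Big)^2\Big]=1-\frac1d+\frac{\cosh(nv^2)^q}{d}\le1+\frac1d\exp\Big(\frac{a^2n}{2q}\Big)\le1+\frac{e^{\Lambda/2}}{d}\le3.$$

The Cauchy–Schwarz inequality gives $P_1(A_n)^2\le3P_0(A_n)$, a contradiction. □

## 6 Concluding remarks

Under Assumption 1, the number of objectives affects inference for an MOSCQP only through its logarithm. When $\log d=o(n^{1/6})$, a Gaussian approximation for the largest error in the Pareto set is attainable uniformly over the model if and only if $q\log(ed)=o(n)$. In that regime, randomized structure-preserving regions are asymptotically exact without knowledge of the covariance, and their diameter has the optimal order.

We do not claim that the exponent $1/6$ is sharp, or that the growth condition is necessary for the efficient set. Computing the radius requires maximizing a polynomial over the simplex, and we give no efficient algorithm for this when $d$ is large. Constrained programs and heavy-tailed noise are not covered by our results.
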